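\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Price of Moving First in Thermal Min-Max Games:\\ Dimension-Free Laws for Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a thermal min-max game, two boundedly rational players sample their mixed strategies from Boltzmann distributions, one after the other. The minimax theorem no longer holds, and we ask how much the first mover loses relative to simultaneous play. Let $a$ and $b$ be the inverse temperatures of the leader and the follower. For bilinear payoffs, compactly supported log-concave priors and $a/b$ bounded below, we show that $a$ times the loss is comparable to an explicit log-determinant, the mutual information of a Gaussian channel. The constants do not depend on the dimensions, the payoffs or the priors. For matrix games with entries in $[-1,1]$ and log-concave priors on the simplices, we show that the worst-case loss over games of all sizes has order
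\[
\min\Big\{1,\Big(\frac{\log(1+b/a)}{a}\Big)^{1/3}\Big\}\qquad\text{for all }a,b\ge1 .
\]
In this class, a follower needs an inverse temperature exponential in the leader's to gain a constant from moving second. The proofs use the slicing theorem and the recently proved Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}

\section{Introduction}

By von Neumann's theorem \cite{vN}, a perfectly rational player in a zero-sum matrix game loses nothing by announcing a mixed strategy in advance. This is why such a game has a single value, and why a robust optimization problem can be solved through its dual.

Ichikawa \cite{Ich} recently proposed thermal min-max games as a model of bounded rationality. The minimizer draws a mixed strategy from a Boltzmann distribution. The maximizer sees it and draws a response at a second temperature. That paper computes the typical free energy of Gaussian games by a replica method. It also observes that the nested construction is a leader-follower game, distinct from the simultaneous game behind quantal response equilibrium. The model thus has three values, one for each order of play and one for simultaneous play. To our knowledge, the distance between them has not been studied.

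For a fixed game with uniform priors, Laplace's method shows that the three values merge at zero temperature. The resulting error bound grows with the number of strategies, so it says little about large games. It also leaves open whether unequal rationality helps a player to exploit the second move.

This study determines the distance up to constant factors for log-concave priors. This class contains the uniform priors used for the computations in \cite{Ich}. The results are non-asymptotic, and the payoff matrix need not be random.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A log-determinant law for each game.} Suppose that the priors are log-concave with compact support, and that the leader's inverse temperature is at least a fixed fraction of the follower's. Then the loss is determined, up to constant factors, by the temperatures, the payoff matrix and the two covariance matrices of the simultaneous equilibrium (Theorem~\ref{thm:logdet}).
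\item \textbf{A uniform minimax theorem with the optimal rate.} For matrix games with entries in $[-1,1]$ and log-concave priors, we find the order of the worst-case loss at every pair of inverse temperatures $a,b\ge 1$ (Theorem~\ref{thm:worst}). At a common inverse temperature $\beta$ it is $\beta^{-1/3}$.
\end{itemize}

\section{Problem Setting}

\paragraph{Payoffs and Priors.}
The minimizer chooses $x\in\R^N$, the maximizer chooses $y\in\R^M$, and the payoff is $x^\top Cy$. Throughout, the priors $p_0$ and $q_0$ are compactly supported log-concave probability measures. This means that each has a log-concave density on the affine hull of its support. In a \emph{matrix game}, the priors are supported in the probability simplices $\Delta_N\subset\R^N$ and $\Delta_M\subset\R^M$. We write $a=\beta_{\min}$ and $b=\beta_{\max}$ for the inverse temperatures and put $k=a/b$. The parameter called $k$ in \cite{Ich} has the opposite sign.

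\paragraph{Orders of Play.}
\begin{definition}[Three thermal values]
The values when the minimizer, respectively the maximizer, moves first are
\begin{align*}
F^+&=-\frac1a\log\int\Big(\int e^{b\,x^\top Cy}\,q_0(dy)\Big)^{-a/b}p_0(dx),\\
F^-&=\frac1b\log\int\Big(\int e^{-a\,x^\top Cy}\,p_0(dx)\Big)^{-b/a}q_0(dy).
\end{align*}
The simultaneous value is $F^0=\min_P\max_Q\mathcal G(P,Q)$, where $P$ and $Q$ range over probability measures of finite relative entropy and
\[
\mathcal G(P,Q)=(\E_Px)^\top C(\E_Qy)+\frac1a\KL(P\|p_0)-\frac1b\KL(Q\|q_0).
\]
\end{definition}

Here $F^+$ is the two-temperature free energy of \cite{Ich}. We call $F^+-F^0$ the minimizer's \emph{price of moving first}. The maximizer's price $F^0-F^-$ is the same quantity for the data $(-C^\top,b,a,q_0,p_0)$, so it suffices to study the former.

\section{The Price of Moving First}

For a measure $\nu$ with mean $\bar y$, let $\Sigma_\nu$ be its covariance and let $\Lambda_\nu(\theta)=\log\E_\nu e^{\theta\cdot(y-\bar y)}\ge0$. For compactly supported log-concave measures $\mu,\nu$ with means $\bar x,\bar y$, define
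\begin{equation}\label{eq:D}
D(\mu,\nu)=-\log\E_{x\sim\mu}\exp\big(-k\Lambda_\nu(bC^\top(x-\bar x))\big)\ge0 .
\end{equation}

\begin{proposition}\label{prop:gap}
The functional $\mathcal G$ has a unique saddle point $(\mu,\nu)$. It satisfies $\mu\propto e^{-ax^\top C\bar y}p_0$ and $\nu\propto e^{b\bar x^\top Cy}q_0$, and
\[
a(F^+-F^0)=D(\mu,\nu).
\]
In particular, $F^-\le F^0\le F^+$.
\end{proposition}

The leader therefore pays for fluctuating around the equilibrium mean, because the follower can respond to each fluctuation. Let $s_1\ge s_2\ge\cdots$ be the singular values of
\begin{equation}\label{eq:A}
A=\sqrt{ab}\;\Sigma_\nu^{1/2}C^\top\Sigma_\mu^{1/2},
\qquad\text{and put}\qquad
\I=\frac12\sum_i\log(1+s_i^2),\quad d=\sum_i\min\{1,s_i^2\}.
\end{equation}
The quantity $\I=\frac12\log\det(I+A^\top A)$ is the mutual information between $Z$ and $AZ+Z'$ for independent standard Gaussian vectors $Z,Z'$. The quantity $d$ is an effective rank. For Gaussian $\mu$ and $\nu$, the integral \eqref{eq:D} would equal $\I$ exactly.

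\begin{theorem}[Log-determinant law]\label{thm:logdet}
For every $k_0\in(0,1]$ there is a constant $K$, depending only on $k_0$, with the following property. For all $N,M,C$, all compactly supported log-concave priors, and all $a,b>0$ with $a\ge k_0b$,
\[
K^{-1}\I\le a(F^+-F^0)\le K\I
\qquad\text{and}\qquad
\big|a(F^+-F^0)-\I\big|\le Kd ,
\]
where $\I$ and $d$ are evaluated at the saddle point of $\mathcal G$.
\end{theorem}

If $k_0\le a/b\le 1/k_0$, the theorem applies to both players, and $F^+-F^-$ is comparable to $(1/a+1/b)\I$. The second estimate shows that the Gaussian formula is asymptotically exact whenever $\I/d\to\infty$. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\paragraph{Role of the Assumptions.}
Neither log-concavity nor the bound on $a/b$ can be removed. Consider matching pennies. If both priors are uniform on the two pure strategies and $a=b=\beta$, then $a(F^+-F^0)=\log\cosh\beta$, whereas $\I=\frac12\log(1+\beta^2)$. If both priors are uniform on $\Delta_2$, then $\I\to\infty$ as $b\to\infty$ with $a$ fixed, whereas $a(F^+-F^0)\le2a$.

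The theorem also contains the slicing theorem, which is one of its inputs. Take $a=b=1$ and $C=sI_n$. Let $p_0$ be uniform on a convex body of volume $V$ and $q_0$ uniform on a cube, both centered with identity covariance. As $s\to\infty$, the difference $D-\I$ tends to $\log V-cn$ for a numerical constant $c$. The second estimate then bounds $V^{1/n}$ from below.

\section{Worst-Case Behavior in Matrix Games}

Let $W(a,b)$ be the supremum of $F^+-F^0$ over all $N$ and $M$, all $C\in[-1,1]^{N\times M}$, and all log-concave priors on $\Delta_N$ and $\Delta_M$. The symbol $\asymp$ denotes equality up to universal factors.

\begin{theorem}[Cube-root law]\label{thm:worst}
For all $a,b\ge1$,
\[
W(a,b)\asymp\min\Big\{1,\Big(\frac{\log(1+b/a)}{a}\Big)^{1/3}\Big\}.
\]
The lower bound is attained with uniform priors and matrices with entries $\pm1$.
\end{theorem}

The proof is in Appendix~\ref{app:C}. The worst-case value of $F^+-F^-$ lies between the maximum and the sum of $W(a,b)$ and $W(b,a)$, which gives the following.

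\begin{corollary}[Uniform minimax theorem]
Let $\beta_\wedge=\min\{a,b\}\ge1$ and $\beta_\vee=\max\{a,b\}$. Over the same class of games,
\[
\sup\,(F^+-F^-)\asymp\min\Big\{1,\Big(\frac{\log(1+\beta_\vee/\beta_\wedge)}{\beta_\wedge}\Big)^{1/3}\Big\}.
\]
This tends to zero if and only if $\beta_\wedge\to\infty$ and $\log\beta_\vee=o(\beta_\wedge)$.
\end{corollary}

\paragraph{Relation to the Thermodynamic and Ordered Limits.}
In terms of probability vectors, the payoff in \cite{Ich} is $\sqrt\sigma L^{3/2}x^\top Cy$ with $L=\sqrt{NM}$. Fixed temperatures there correspond to $a$ and $b$ of order $L^{3/2}$ here. Our extremal games at $a=b=\beta$ have $N=M\asymp\beta^{2/3}$. The thermodynamic scaling of \cite{Ich} is thus a scaling at which the order of play matters as much as it can. The ordered zero-temperature limit of \cite{Ich} sends $b\to\infty$ first. By the corollary, the two orders do not merge uniformly over game sizes along this limit.

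\paragraph{Role of the Simplex.}
Bounded payoffs and convex strategy sets do not suffice for a uniform minimax theorem. Take uniform priors on the Euclidean unit ball of $\R^n$, $C=I_n$ and $a=b=n$. Every $s_i$ equals $n/(n+2)$, so by Theorem~\ref{thm:logdet} the price stays bounded away from zero as $n\to\infty$.

\section{Related Work}

\paragraph{Sequential and Simultaneous Bounded Rationality.}
Logit equilibria for simultaneous and sequential games are due to McKelvey and Palfrey \cite{MP95,MP98}. Ortega and Braun \cite{OB} interpret the temperature as the price of information. Ichikawa \cite{Ich} places the Boltzmann distributions on mixed strategies and gives the variational form of $F^+$. The inequality $F^-\le F^+$ is a form of Minkowski's integral inequality. We know of no earlier dimension-free converse for these games.

\paragraph{Laplace Transforms of Log-Concave Measures.}
Nakamura and Tsuji \cite{NT} and Cordero-Erausquin, Fradelizi and Langharst \cite{CFL} prove sharp Santal\'o-type inequalities for Lebesgue integrals of negative powers of a Laplace transform. Such integrals describe the strong-coupling limit of \eqref{eq:D}. An error of order the dimension is harmless in that limit, whereas Theorem~\ref{thm:logdet} also covers $\I$ far smaller than the dimension. Comparisons between expected norms of log-concave and Gaussian vectors necessarily lose a factor $\sqrt{\log n}$; see Brazitikos \cite{Bra} for the current results and their consequences for centroid bodies. For the exponential average \eqref{eq:D}, no such loss occurs.

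\paragraph{Borrowed Tools.}
Our two deep inputs are the slicing theorem of Klartag and Lehec \cite{KL}, which builds on Guan \cite{Guan}, and the Kannan--Lov\'asz--Simonovits (KLS) inequality. We quote the latter from the preprint of Bizeul, Klartag and Lehec \cite{BKL}, whose proof uses a criterion of Song and Zhang. The two covariance lemmas in Appendix~\ref{app:cov} are variants of known estimates. Brazitikos and Pandis \cite[Proposition 3.1]{BP} bound a tilted covariance outside a subspace of small dimension. Giannopoulos and Pafis \cite{GP} control covariance determinants by relative entropy. Laddha, Lee and Vempala \cite{LLV} relate KLS to strong self-concordance of the entropic barrier. Interpolation along the Hamilton--Jacobi flow follows Bobkov, Gentil and Ledoux \cite{BGL}. The logarithm in Theorem~\ref{thm:worst} plays the role of the logarithm of the aspect ratio in Spencer's discrepancy theorem \cite{Spe}, and regularized maxima are used in that setting by Pesenti and Vladu \cite{PV}.

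\section{Conclusion}

With log-concave priors and comparable temperatures, the price of moving first is governed by a Gaussian formula at the simultaneous equilibrium. For bounded matrix games with such priors, its worst case decays like the cube root of the temperature and grows only logarithmically in the follower's advantage in rationality. We have not optimized the constants. It remains open to describe the price of an individual game uniformly as $a/b\to0$, where the log-determinant law fails.

\appendix

\section{Derivation of the Basic Estimates}\label{app:A}

The quoted facts (P1)--(P8) are collected in Appendix~\ref{app:D}. The letter $K$ denotes a constant that may change from line to line. It is universal, except in Appendix~\ref{app:B}, where it may depend on $k_0$. A random vector is \emph{isotropic} if it is centered with identity covariance. Eigenvalues $\lambda_i$ are listed in decreasing order. For a smooth convex function $g\ge0$ we write
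\[
J_g(x)=x\cdot\nabla g(x),\qquad\text{so that}\qquad J_g(x)\le g(2x)-g(x)\le g(2x).
\]

\subsection{Proof of Proposition~\ref{prop:gap}}

Send a pair $(\bar x,\bar y)$ to the means of $\mu=Z_x^{-1}e^{-ax^\top C\bar y}p_0$ and $\nu=Z_y^{-1}e^{b\bar x^\top Cy}q_0$. This is a continuous self-map of the product of the supports, so it has a fixed point by Brouwer's theorem. At a fixed point, put $f=-\bar x^\top C\bar y-a^{-1}\log Z_x+b^{-1}\log Z_y$. Changing the reference measures gives
\[
\mathcal G(P,Q)=f+(\E_Px-\bar x)^\top C(\E_Qy-\bar y)+\frac1a\KL(P\|\mu)-\frac1b\KL(Q\|\nu).
\]
Each of $\mu,\nu$ is thus the unique best response to the other. Since saddle points are interchangeable, $(\mu,\nu)$ is the only one, and $F^0=f$. Moreover,
\[
\log\int e^{bx^\top Cy}q_0(dy)=\log Z_y+b(x-\bar x)^\top C\bar y+\Lambda_\nu(bC^\top(x-\bar x)).
\]
Inserting this into the definition of $F^+$ gives $F^+=f+D(\mu,\nu)/a$. Exchanging the players gives $F^-\le F^0$. \qed

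\subsection{Symmetrization}

Let $\mu_s$ denote the law of the difference of two independent samples from $\mu$.

\begin{lemma}\label{lem:sym}
Let $\mu,\nu$ be compactly supported and log-concave. There are a log-concave probability measure $\mu'\le e\mu$ and an exponential tilt $\nu'$ of $\nu$ such that
\[
D(\mu,\nu)\le1-k\,\KL(\nu'\|\nu)+D(\mu'_s,\nu'_s).
\]
\end{lemma}

\begin{proof}
Let $\Theta=bC^\top(x-\bar x)$ and $G(z)=-\log\E_\mu e^{-k\Lambda_\nu(\Theta+z)}$. The function $G$ is convex by (P1). The vector $v=\nabla G(0)/k$ is an average of values of $\nabla\Lambda_\nu$, whose range is convex by (P6). Hence $v=\nabla\Lambda_\nu(\theta_0)$ for some $\theta_0$. Let $\nu'\propto e^{\theta_0\cdot y}\nu$. Then
\[
H:=\KL(\nu'\|\nu)=v\cdot\theta_0-\Lambda_\nu(\theta_0),\qquad
\Lambda_\nu(\theta_0+w)=\Lambda_\nu(\theta_0)+v\cdot w+\Lambda_{\nu'}(w).
\]
For any $\theta'$, the tangent inequality $G(0)\le G(z)-kv\cdot z$ at $z=\theta_0-\theta'$ reads
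\[
e^{-D(\mu,\nu)}\ge e^{kH}\,\E_\mu\exp\big(-kv\cdot\Theta-k\Lambda_{\nu'}(\Theta-\theta')\big).
\]
Let $\mu'$ be $\mu$ conditioned on $\{v\cdot\Theta\le0\}$, an event of probability at least $1/e$ by (P2). The right side is at least $e^{kH-1}\E_{\mu'}e^{-k\Lambda_{\nu'}(\Theta-\theta')}$. Average over $\theta'$ distributed as $\Theta$ under $\mu'$, and use $\Lambda_{\nu'}(w)\le\Lambda_{\nu'}(w)+\Lambda_{\nu'}(-w)=\Lambda_{\nu'_s}(w)$.
\end{proof}

\subsection{Stability of Covariances}\label{app:cov}

\begin{lemma}\label{lem:count}
There is a universal $K_0\ge1$ with the following property. Let $\nu$ and $Q$ be log-concave with $H=\KL(Q\|\nu)<\infty$.
\begin{enumerate}
\item[(i)] If $\nu$ is isotropic, then $\big(\lambda_1(\Sigma_Q)\cdots\lambda_j(\Sigma_Q)\big)^{1/(2j)}\le K_0(1+H/j)$ for every $j$.
\item[(ii)] For each $u\ge1$ there is $R\succeq0$ with $\Sigma_Q\preceq4K_0^2u^2\Sigma_\nu+R$ and $\rank R\le H/u$.
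\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $H>0$. For (i), project both measures onto the span of the top $j$ eigenvectors of $\Sigma_Q$. This does not increase relative entropy. Let $f$ be the projected density of $\nu$, with maximum point $x_0$, and let $h$ be the differential entropy of the projection of $Q$. For $\alpha\in(0,1)$, Gibbs' inequality against the density proportional to $f^\alpha$ gives
\[
h\le\alpha(H+h)+\log\int f^\alpha .
\]
Integrating $f(x_0+\alpha(x-x_0))\ge f(x)^\alpha\|f\|_\infty^{1-\alpha}$ gives $\int f^\alpha\le\alpha^{-j}\|f\|_\infty^{\alpha-1}$. Also, $-\log\|f\|_\infty$ is at most the entropy of $f$, which is at most $\frac j2\log(2\pi e)$. Choose $\alpha=j/(j+H)$ and use $\frac{\log(1/\alpha)}{1-\alpha}\le1+\log\frac1\alpha$. Then
\[
h\le\frac j2\log(2\pi e)+2j+j\log(1+H/j).
\]
On the other hand, (P4) gives $h\ge\frac12\sum_{i\le j}\log\lambda_i-j\log K_S$. This proves (i).

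For (ii), make $\nu$ isotropic in its affine hull. If $\lambda_j>4K_0^2u^2$, then (i) gives $1+H/j>2u$, so $j<H/u$. Let $R$ be the part of $\Sigma_Q$ belonging to these eigenvalues.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\pi_0$ be compactly supported, isotropic and log-concave. Let $g$ be a finite convex function and $\pi_t\propto e^{-tg}\pi_0$. Then
\[
\|\log\Sigma_{\pi_1}\|_{\HS}^2\le4K_P\,(\E_{\pi_0}g-\E_{\pi_1}g).
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Sigma_{\pi_t}$, $B=\log\Gamma$ and $Z=\Gamma^{-1/2}(x-\E_{\pi_t}x)$. Under $\pi_t$, the vector $Z$ is isotropic and log-concave, so (P3) gives $\Var(Z^\top BZ)\le4K_P\|B\|_{\HS}^2$. Therefore
\[
\frac{d}{dt}\|B\|_{\HS}^2=2\tr\big(B\,\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\big)
=-2\Cov_{\pi_t}(Z^\top BZ,g)\le4\|B\|_{\HS}\sqrt{K_P\Var_{\pi_t}g}.
\]
Hence $\|\log\Sigma_{\pi_1}\|_{\HS}\le2\int_0^1\sqrt{K_P\Var_{\pi_t}g}\,dt$. Apply the Cauchy--Schwarz inequality and $\Var_{\pi_t}g=-\frac d{dt}\E_{\pi_t}g$.
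\end{proof}

\subsection{Convex Functions with a Hessian Profile}

The next lemma drives both upper bounds. It allows the Hessian to be large in a few directions, which may change from point to point.

\begin{definition}
Let $\psi\ge0$ be smooth and convex, with bounded Hessian and $\psi(0)=0$. We say that $\psi$ has \emph{profile} $\sigma_1\ge\sigma_2\ge\dots\ge0$ if for every $x$ and every $u\ge1$ there are $S,R\succeq0$ with
\[
\nabla^2\psi(x)\preceq u^2S+R,\qquad\lambda_i(S)\le\sigma_i\ \text{ for all }i,\qquad\rank R\le J_\psi(x)/u .
\]
\end{definition}

\begin{lemma}\label{lem:profile}
Let $X$ be symmetric, isotropic and log-concave, and let $\psi$ be even with profile $\sigma$. Then
\[
\Phi(\psi):=-\log\E e^{-\psi(X)}\le K\mathcal L(\sigma),\qquad\text{where }\mathcal L(\sigma)=\sum_i\log(1+\sigma_i).
\]
\end{lemma}

\begin{proof}
Let $\psi_t$ be the Moreau envelope and $f_t(\lambda)=\lambda/(1+t\lambda)\le1/t$. By (P7) and Weyl's inequality, for $m\in\{1,2\}$ and $u\ge1$,
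\begin{equation}\label{eq:spec}
\tr\big(\nabla^2\psi_t(x)\big)^m\le\sum_if_t(u^2\sigma_i)^m+\frac{J_{\psi_t}(x)}{u\,t^m}.
\end{equation}
The function $\hat\psi=\psi(2\,\cdot)$ has profile $4\sigma$, and $\mathcal L(c\sigma)\le c\mathcal L(\sigma)$ for $c\ge1$. In each of the two steps below we bound a quantity for $\psi$ by the same quantity for $\hat\psi$, and then iterate.

\emph{Step 1: times $t\ge1$.} We have $\psi_1=\frac12\int_1^\infty|\nabla\psi_t|^2dt$. Since $\nabla\psi_t$ is odd, (P3) gives $\E|\nabla\psi_t(X)|^2\le K_P\E\tr(\nabla^2\psi_t(X))^2$. For $t\ge1$,
\[
J_{\psi_t}(x)\le\psi_1(2x)\le4\psi_4(2x)=4(\hat\psi)_1(x).
\]
Also $\int_1^\infty f_t(\lambda)^2dt=f_1(\lambda)\le\log(1+\lambda)$. Using \eqref{eq:spec} with $m=2$ and $u=16K_P$, we get
\[
\E\psi_1(X)\le K\mathcal L(\sigma)+\tfrac18\E(\hat\psi)_1(X).
\]
Iterate this inequality. All the envelopes that occur are at most $|x|^2/2$, so the remainder tends to zero. Since $\sum_j(4/8)^j=2$, we obtain $\E\psi_1(X)\le K\mathcal L(\sigma)$. By Jensen's inequality, $\Phi(\psi_1)\le K\mathcal L(\sigma)$.

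\emph{Step 2: times $t\le1$.} Write $g=\psi_t$, and let $\pi$ be the law of $X$ reweighted by $e^{-g}$. By (P1), $z\mapsto\Phi(g(\cdot+z))$ is convex. Its Hessian at zero is $\E_\pi\nabla^2g-\Cov_\pi(\nabla g)$, and $\E_\pi\nabla g=0$ by symmetry. Hence
\begin{equation}\label{eq:flow}
-\frac d{dt}\Phi(\psi_t)=\frac12\E_\pi|\nabla g|^2\le\frac12\E_\pi\tr\nabla^2g .
\end{equation}
The perspective $(x,v)\mapsto vg(x/v)$ is jointly convex for $v>0$, so $\chi(v)=\Phi(vg(\cdot/v))$ is also convex by (P1). We have $\chi'(1)=\E_\pi(g-J_g)$. Moreover $0\le\E_\pi g\le\chi(1)$, since $\chi(1)-\E_\pi g$ is a relative entropy. Thus
\[
\E_\pi J_g\le\chi(1)+2\big(\chi(\tfrac12)-\chi(1)\big)\le2\chi(\tfrac12)\le2\Phi(\hat\psi).
\]
Insert \eqref{eq:spec} with $m=1$ and $u=32t^{-1/4}$ into \eqref{eq:flow}. The two integrals that arise are
\[
\int_0^1f_t(ct^{-1/2})\,dt=2\log(1+c),\qquad\int_0^1\frac{dt}{32\,t^{3/4}}=\frac18 .
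\]
Together with Step 1, this gives $\Phi(\psi)\le K\mathcal L(\sigma)+\frac18\Phi(\hat\psi)$. Iterate once more. The remainder tends to zero because the Hessian is bounded, so that $\Phi(\psi(2^j\cdot))\le\E\psi(2^jX)=O(4^j)$.
\end{proof}

\section{The Log-Determinant Law}\label{app:B}

By Proposition~\ref{prop:gap}, it suffices to prove the estimates of Theorem~\ref{thm:logdet} for $D=D(\mu,\nu)$, where $\mu,\nu$ are arbitrary compactly supported log-concave measures. We may assume $A\ne0$. Write $x-\bar x=\Sigma_\mu^{1/2}X$ and $y-\bar y=\Sigma_\nu^{1/2}Y$, with $X$ and $Y$ isotropic in the ranges of the two covariances. Then
\begin{equation}\label{eq:white}
D=-\log\E e^{-\Lambda(AX)},\qquad\Lambda(\theta)=k\log\E e^{\theta\cdot Y/\sqrt k}.
\end{equation}
Let $Q_\theta$ be the law of $Y$ tilted by $e^{\theta\cdot Y/\sqrt k}$. Then
\begin{equation}\label{eq:tilt}
\nabla^2\Lambda(\theta)=\Sigma_{Q_\theta},\qquad
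J_\Lambda(\theta)=\sqrt k\,\theta\cdot\E_{Q_\theta}Y\ge k\,\KL(Q_\theta\|Q_0).
\end{equation}
Given a threshold $s_*\ge1$, let $r$ be the number of $s_i$ exceeding $s_*$. In singular coordinates we write $X=(X_1,X_2)$ and $AX=(A_1X_1,A_2X_2)$, where $A_1=\mathrm{diag}(s_1,\dots,s_r)$.

\subsection{Upper Bound}

\paragraph{Symmetric Measures.}
Suppose that $X$ and $Y$ are symmetric, and take $s_*=1$. The function $z\mapsto\E e^{-\Lambda(A_1(X_1-z),A_2X_2)}$ is even and log-concave, so it is largest at zero. Average it over a standard Gaussian $z\in\R^r$ and substitute $w=A_1(X_1-z)$. Since $|z|^2/2\le|X_1|^2+|w|^2$,
\[
e^{-D}\ge\frac{2^{-r/2}}{\det A_1}\,\E e^{-\psi(Z,X_1,X_2)},\qquad
\psi(z,x_1,x_2)=|x_1|^2+\Lambda(z/\sqrt2,A_2x_2),
\]
where $Z$ is an independent standard Gaussian vector. Apply Lemma~\ref{lem:count}(ii) with $u/k_0$ in place of $u$. By \eqref{eq:tilt}, the function $\psi$ has a profile with $\sum_i\sigma_i\le K(r+\|A_2\|_{\HS}^2)=Kd$. Lemma~\ref{lem:profile} now gives
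\begin{equation}\label{eq:symup}
D\le\log\det A_1+Kd\le\I+Kd\le\tfrac12\log\det(I+K'A^\top A).
\end{equation}
The last step holds for a large enough constant $K'$, because for $c\ge1$ and $t\ge0$,
\begin{equation}\label{eq:elem}
\min\{1,t\}\log\frac{1+c}2\le\log\frac{1+ct}{1+t}\le c\min\{1,t\}.
\end{equation}

\paragraph{General Measures.}
Take $\mu',\nu'$ from Lemma~\ref{lem:sym}. Put $H=\KL(\nu'\|\nu)$ and write $\Sigma_{\nu'}=\Sigma_\nu^{1/2}\Gamma\Sigma_\nu^{1/2}$. The covariance of $\mu'_s$ is at most $2e\Sigma_\mu$, and the determinant in \eqref{eq:symup} is monotone in each covariance. Hence
\[
D\le1-kH+\tfrac12\log\det(I+4eK'A^\top\Gamma A).
\]
Let $T=(K_0/k_0)^2$ and $B=\max\{I,\Gamma/T\}$, defined spectrally. Since $\Gamma\preceq TB$ and $B\succeq I$, for $c>0$ we have
\[
\det(I+cA^\top\Gamma A)\le\det B\,\det(B^{-1}+cTAA^\top)\le\det B\,\det(I+cTA^\top A).
\]
If no eigenvalue of $\Gamma$ exceeds $T$, then $B=I$. If exactly $j\ge1$ do, Lemma~\ref{lem:count}(i) gives
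\[
\tfrac12\log\det B\le j\log(k_0+k_0H/j)\le k_0H\le kH .
\]
In both cases \eqref{eq:elem} yields $D\le1+\I+Kd$.

It remains to remove the additive $1$ when $d$ is below a small constant. By (P2), $1-e^{-\Lambda(\theta)}\le K|\theta|^2$ for every $\theta$. When $d<1$, this gives $1-e^{-D}\le K\|A\|_{\HS}^2=Kd$, so $D\le Kd$ for small $d$. Therefore $D\le\I+Kd$ in all cases. Since $d\le2\I/\log2$, we also have $D\le K\I$.

\subsection{Lower Bound}

Put $\kappa=4K_P/k_0$. Call a smooth function $V\ge0$ \emph{regular} if $V(0)=0$, $\nabla^2V\succ0$, and
\[
\|\log\nabla^2V(\theta)\|_{\HS}^2\le\kappa J_V(\theta)\qquad\text{for all }\theta .
\]
A regular function is convex with a unique minimizer, so it grows at least linearly at infinity. By \eqref{eq:tilt} and Lemma~\ref{lem:path} with linear $g$, the function $\Lambda$ is regular. For a subspace $\mathcal F$ and $v\in\mathcal F$, put $V^{\mathcal F}(v)=\min_{w\perp\mathcal F}V(v+w)$.

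\begin{lemma}\label{lem:reg}
Let $V$ be regular on $\R^m$, and let $V_1$ be its Moreau envelope at time one.
\begin{enumerate}
\item[(i)] Every $V^{\mathcal F}$ is regular.
\item[(ii)] $\int e^{-V}\le K^m$.
\item[(iii)] If $\Theta$ is log-concave with $\Cov\Theta\preceq2I$, then $\tr\Cov\Theta\le K\,\E V_1(\Theta)$.
\item[(iv)] If $X$ is compactly supported, isotropic and log-concave, and $\|B\|_{\mathrm{op}}\le1$, then $-\log\E e^{-V(BX)}\ge\|B\|_{\HS}^2/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The minimizing point $\theta=v+w$ is smooth in $v$, and $\nabla V(\theta)=\nabla V^{\mathcal F}(v)\in\mathcal F$. Thus $J_{V^{\mathcal F}}(v)=J_V(\theta)$. The matrix $(\nabla^2V^{\mathcal F}(v))^{-1}$ is the compression of $(\nabla^2V(\theta))^{-1}$ to $\mathcal F$. Apply Cauchy interlacing separately to the eigenvalues above and below one. It shows that compression does not increase the Hilbert--Schmidt norm of the logarithm.

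(ii) Let $Z$ have density proportional to $e^{-V}$, and let $h$ be its entropy. Integration by parts gives $\E J_V(Z)=m$. Hence $\E|\log\det\nabla^2V(Z)|\le\sqrt{m\kappa\,\E J_V(Z)}=m\sqrt\kappa$. By (P5),
\[
\log\int e^{-V}=h-\E V(Z)\le h\le\frac m2\big(\log(2\pi e)+\sqrt\kappa\big).
\]

(iii) Let $g=V_1$ and $\rho=\E g(\Theta)$. Since $|\frac\lambda{1+\lambda}-\frac12|\le\frac14|\log\lambda|$, (P7) gives
\[
\|\nabla^2g(\theta)-\tfrac12I\|_{\HS}^2\le\kappa J_g(\theta)\le\kappa g(2\theta).
\]
Put $Z=(\Theta+\E\Theta)/4$ and $t=\tr\Cov Z=\frac1{16}\tr\Cov\Theta$. Convexity gives $\E g(2Z)\le\rho$ and $\E g(\Theta/2)\le\rho$. Since $\Theta/2-Z=Z-\E Z$ and $g(Z)\ge0$,
\[
\rho\ge\E\big[(Z-\E Z)\cdot\nabla g(Z)\big]=\frac t2+\E\big[(Z-\E Z)\cdot(\nabla g(Z)-Z/2)\big].
\]
By (P3), the total variance of $\nabla g(Z)-Z/2$ is at most $K_P\kappa\rho$. Thus $t/2\le\rho+\sqrt{tK_P\kappa\rho}$, which gives $t\le K\rho$.

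(iv) Let $p=\|B\|_{\HS}^2$, $g(x)=V_1(Bx)$ and $\delta=(\log2)^2/(4K_P)<1$. Let $\pi$ be the law of $X$ reweighted by $e^{-\delta g}$. Since $0\le g(x)\le|Bx|^2/2$, Lemma~\ref{lem:path} gives $\|\log\Sigma_\pi\|_{\HS}^2\le2K_P\delta p$. The eigenvectors of $\Sigma_\pi$ with eigenvalue outside $[\frac12,2]$ therefore span a subspace $\mathcal E$ of dimension at most $p/2$.

Let $P$ be the orthogonal projection onto $\mathcal F=(B\mathcal E)^\perp$, and let $\Theta=PBx$ with $x\sim\pi$. The map $PB$ is a contraction that vanishes on $\mathcal E$, and $\|PB\|_{\HS}^2\ge p-\dim\mathcal E\ge p/2$. So $\Cov\Theta\preceq2I$ and $\tr\Cov\Theta\ge p/4$. The definitions give $V_1(\theta)\ge(V^{\mathcal F})_1(P\theta)$. By (i) and (iii),
\[
-\log\E e^{-V(BX)}\ge-\log\E e^{-\delta g(X)}\ge\delta\,\E_\pi g\ge\delta\,\E(V^{\mathcal F})_1(\Theta)\ge p/K .\qedhere
\]
\end{proof}

\paragraph{Completion of the Proof of Theorem~\ref{thm:logdet}.}
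Let $\mathcal F_1$ be the span of the top $r$ left singular vectors of $A$, and $\mathcal F_2$ its orthogonal complement. We have $\Lambda(AX)\ge\Lambda^{\mathcal F_1}(A_1X_1)$. By (P4), the density of $A_1X_1$ is at most $K_S^r/\det A_1$. Parts (i) and (ii) of Lemma~\ref{lem:reg} therefore give
\begin{equation}\label{eq:large}
D\ge\log\det A_1-K_2r,
\end{equation}
where $K_2>0$ depends only on $k_0$. Now fix $s_*=e^{2K_2+1}$, so that $D\ge\frac12\log\det A_1$. We also have $\Lambda(AX)\ge\Lambda^{\mathcal F_2}(A_2X_2/s_*)$, so part (iv) gives $D\ge\|A_2\|_{\HS}^2/K$. Finally,
\[
\I\le\log\det A_1+r+\tfrac12\|A_2\|_{\HS}^2 .
\]
Since $r\le\log\det A_1$, this proves $\I\le KD$. Since $r\le d$ and $\|A_2\|_{\HS}^2\le s_*^2d$, it also proves $\I\le D+Kd$ by \eqref{eq:large}. \qed

\section{The Cube-Root Law}\label{app:C}

Throughout this appendix $|C_{ij}|\le1$. Then $-1\le F^-\le F^0\le F^+\le1$, so $W\le2$. Write $\mathsf D_p=\mathrm{diag}(p)$. If a log-concave measure on a simplex has mean $p$ and covariance $\Sigma$, then $\Sigma_{ii}\le p_i^2$ by (P2). Hence
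\begin{equation}\label{eq:factor}
\Sigma^{1/2}=\mathsf D_p^{1/2}B\qquad\text{with}\qquad\|B\|_{\HS}^2=\sum_{i:\,p_i>0}\Sigma_{ii}/p_i\le1 .
\end{equation}
Moreover, $\|\mathsf D_q^{1/2}C^\top\mathsf D_p^{1/2}\|_{\HS}^2\le\|q\|_1\|p\|_1$ for nonnegative vectors $p$ and $q$.

\subsection{Upper Bound for $b\le a$}

By \eqref{eq:factor}, the matrix $A/\sqrt{ab}$ is a product of three matrices of Hilbert--Schmidt norm at most one. So (P8) gives $\sum_is_i^{2/3}\le(ab)^{1/3}$. Since $\log(1+s^2)\le3s^{2/3}$, Theorem~\ref{thm:logdet} with $k_0=1$ yields
\[
W(a,b)\le K(b/a^2)^{1/3}\le K\big(\log(1+b/a)/a\big)^{1/3}.
\]

\subsection{Upper Bound for $b\ge a$}

Here $k\le1$, and we put $\ell=\log(1+1/k)\ge\log2$. The idea is to replace the follower by a smoother one, at a cost proportional to $\ell$.

\paragraph{Reduction to a Symmetric Problem.}
By Lemma~\ref{lem:sym}, $D(\mu,\nu)\le1+D(\mu'_s,\nu'_s)$, where $\mu'$ and $\nu'$ are log-concave measures on the simplices. Let $p$ be the mean of $\mu'$. Write a sample from $\mu'_s$ as $(2\Sigma_{\mu'})^{1/2}X$, with $X$ symmetric, isotropic and log-concave. Let $\tilde\nu$ be the law of $(y,y')/2\in\Delta_{2M}$ for independent $y,y'\sim\nu'$, and let $w$ be its mean. We delete the coordinates with $w_j=0$. With $G=2[C,-C]^\top(2\Sigma_{\mu'})^{1/2}$, fact (P6) gives
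\[
D(\mu'_s,\nu'_s)=-\log\E e^{-a\phi(GX)},\qquad
\phi(h)=\frac{\Lambda_{\tilde\nu}(bh)}b=\max_q\Big\{h\cdot(q-w)-\frac{H(q)}b\Big\}.
\]
Here $q$ ranges over the relative interior of the support of $\tilde\nu$, where all $q_j>0$. The tilt of $\tilde\nu$ with mean $q$ has relative entropy $H(q)$, and we denote its covariance by $\Sigma_q$.

\paragraph{A Truncated Entropy Penalty.}
Let $T=k^{-3}$ and
\[
\omega(v)=\int_1^v\log\frac{(T+1)s}{T+s}\,ds,\qquad\Omega(q)=\sum_jw_j\,\omega(q_j/w_j).
\]
Then $\omega''(v)=\frac{T}{v(T+v)}$ is positive, and it is at least $\frac1{2v}$ for $v\le T$. Also $0\le\omega(v)\le1+v\log(T+1)$. Thus $0\le\Omega\le5\ell$ on the simplex, and $\Omega(w)=0$. For $\tau>0$ define
\[
\tilde\phi(h)=\max_q\Big\{h\cdot(q-w)-\frac{H(q)}b-\tau\Omega(q)\Big\},\qquad\psi(x)=a\tilde\phi(Gx).
\]
Then $\tilde\phi\ge0$, $\tilde\phi(0)=0$ and $\phi\le\tilde\phi+5\tau\ell$. Swapping the two halves of $\R^{2M}$ preserves $\tilde\nu$ and $\Omega$, and sends $Gx$ to $-Gx$. So $\psi$ is even.

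\paragraph{The Profile of $\psi$.}
By (P6), the maximizer $q$ is unique, interior and smooth in $h$, and $\nabla\tilde\phi(h)=q-w$. Since $\tilde\phi\ge0$, at $h=Gx$ we have
\begin{equation}\label{eq:JH}
J_\psi(x)=a\,h\cdot(q-w)\ge kH(q).
\end{equation}
By Legendre duality,
\[
z^\top\nabla^2\tilde\phi(h)\,z=\max_v\Big\{2z\cdot v-\frac1bv^\top\Sigma_q^{-1}v-\tau v^\top\nabla^2\Omega(q)\,v\Big\},
\]
where $v$ runs over the range of $\Sigma_q$. In particular $\nabla^2\tilde\phi\preceq b\Sigma_q$, which is bounded. Let $P$ be the coordinate projection onto $\{j:q_j>Tw_j\}$. On the remaining coordinates, the diagonal matrix $\nabla^2\Omega$ is at least $1/(2q_j)$. Split $z=Pz+(I-P)z$, and maximize the first part against the first penalty and the second part against the second. This gives
\[
\nabla^2\tilde\phi(h)\preceq bP\Sigma_qP+\frac2\tau\mathsf D_q .
\]
Apply Lemma~\ref{lem:count}(ii) to $\Sigma_q$ with $u/k$ in place of $u$. By \eqref{eq:JH}, we obtain $\nabla^2\psi(x)\preceq u^2S+R$ with $\rank R\le J_\psi(x)/u$ and
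\[
S=\frac{4K_0^2ab}{k^2}\,G^\top P\Sigma_{\tilde\nu}PG+\frac{2a}\tau\,G^\top\mathsf D_qG .
\]
By \eqref{eq:factor}, the matrix $\mathsf D_q^{1/2}G$ is a product of two matrices of bounded Hilbert--Schmidt norm. Likewise, $\Sigma_{\tilde\nu}^{1/2}PG$ is a product of three. Its middle factor $\mathsf D_{Pw}^{1/2}[C,-C]^\top\mathsf D_p^{1/2}$ has norm at most $T^{-1/2}$, because $\|Pw\|_1\le1/T$. By (P8), the $i$-th singular values of the two matrices are at most $K/i$ and $KT^{-1/2}i^{-3/2}$, respectively. Since $ab/(k^2T)=a^2$, Weyl's inequality shows that $\psi$ has the profile
\[
\sigma_i=K\Big(\frac{a^2}{i^3}+\frac a{\tau i^2}\Big).
\]

\paragraph{Choice of $\tau$.}
Comparison with an integral gives $\mathcal L(\sigma)\le K(a^{2/3}+\sqrt{a/\tau})$. By Lemma~\ref{lem:profile},
\[
D(\mu,\nu)\le1+5a\tau\ell+K\big(a^{2/3}+\sqrt{a/\tau}\big).
\]
Take $\tau=a^{-1/3}\ell^{-2/3}$. Since $a\ge1$ and $\ell\ge\log2$, we get $D\le Ka^{2/3}\ell^{1/3}$. Hence $W(a,b)\le K(\ell/a)^{1/3}$.

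\subsection{Lower Bound}

Let $n$ be a power of two, $\mathsf H$ an $n\times n$ Hadamard matrix, and $l\ge1$ an integer. Define
\[
C_{(i,t,\pm),(j,\varepsilon)}=\pm\,\varepsilon_t\mathsf H_{ij},\qquad 1\le i,j\le n,\quad1\le t\le l,\quad\varepsilon\in\{-1,1\}^l .
\]
Thus $N=2nl$ and $M=n2^l$. Take uniform priors. All row and column sums of $C$ vanish, so $(\mu,\nu)=(p_0,q_0)$. Put $\delta=e^{-3}/2$.

\paragraph{The Case $b\le8a/\delta$.}
Take $l=1$ and $\frac12(ab)^{1/3}<n\le(ab)^{1/3}$. The matrix $C$ has $n$ singular values equal to $2\sqrt n$. The covariance of the uniform measure on $\Delta_N$ is $1/(N(N+1))$ times the projection onto zero-sum vectors. So $A$ has $n$ singular values equal to $\sqrt{ab}/(\sqrt n(2n+1))\ge1/3$. Theorem~\ref{thm:logdet} with $k_0=\delta/8$ gives
\[
W(a,b)\ge\frac n{Ka}\ge\frac1K\Big(\frac b{a^2}\Big)^{1/3}\ge\frac1K\Big(\frac{\log(1+b/a)}a\Big)^{1/3}.
\]

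\paragraph{The Case $b>8a/\delta$.}
Take
\[
l=\Big\lfloor\min\Big\{a,\log_2\frac{\delta b}{4a}\Big\}\Big\rfloor\ge1,\qquad\tfrac12(a/l)^{2/3}<n\le(a/l)^{2/3},\qquad m=nl .
\]
Then $l\asymp\min\{a,\log(1+b/a)\}$. Since $n^{3/2}\le a$, we also have $M/b\le\delta/(4\sqrt n)$.

For $x\in\Delta_N$, put $h=C^\top x$ and $z_{it}=x_{(i,t,+)}-x_{(i,t,-)}$. Let $O$ be the orthogonal $m\times m$ matrix with $l$ diagonal blocks $\mathsf H^\top/\sqrt n$. Maximizing over $\varepsilon$ and averaging over $j$ gives $\max h\ge\|Oz\|_1/\sqrt n$.

Let $e_*$ be a vertex of $\Delta_M$ at which $h$ is largest. The set $\frac12e_*+\frac12\Delta_M$ has $\nu$-measure $2^{1-M}$. The entries of $h$ sum to zero, so the mean of $h\cdot y$ on this set is $\frac12\max h$. By Jensen's inequality,
\[
\frac1b\Lambda_\nu(bh)\ge\frac{\|Oz\|_1}{2\sqrt n}-\frac Mb .
\]
On the event $\|Oz\|_1\ge\delta$, it follows that
\[
k\Lambda_\nu(bh)\ge\frac{a\delta}{4\sqrt n}\ge\gamma:=\frac\delta4a^{2/3}l^{1/3}.
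\]

Under $\mu$, the vector $z\in\R^m$ has density
\[
\frac{(2m-1)!}{2^m(m-1)!}\,(1-\|z\|_1)^{m-1}\le m^m\qquad\text{on }\{\|z\|_1<1\}.
\]
The complementary event therefore has probability at most $m^m(2\delta)^m/m!\le e^{-2m}$. Since $\Lambda_\nu\ge0$ and $\gamma\le m$,
\[
e^{-D}\le e^{-\gamma}\big(1+e^{-2m}(e^\gamma-1)\big)\le e^{-\gamma}(1+\gamma/e)\le e^{-\gamma/2}.
\]
Hence $W(a,b)\ge\frac\delta8(l/a)^{1/3}$. This completes the proof of Theorem~\ref{thm:worst}. \qed

\section{Mathematical Preliminaries}\label{app:D}

\subsection{Log-Concave Measures}

Facts (P1) and (P2) are classical; see \cite{BGVV} for background.

\begin{enumerate}
\item[(P1)] (Pr\'ekopa.) Integrating a log-concave function over some of its variables gives a log-concave function. Log-concavity of measures is preserved by affine images, products, conditioning on convex sets, and reweighting by $e^{-g}$ with $g$ convex.
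\item[(P2)] Let $Z$ be a real log-concave random variable. If $\E Z=0$, then $\mathbb P(Z\le0)\ge1/e$. If in addition $\Var Z=1$, then $\log\E e^{tZ}\le Kt^2$ for $|t|\le1/K$. If instead $Z\ge0$, then $\Var Z\le(\E Z)^2$.
\item[(P3)] (KLS inequality \cite[Theorem 1.1]{BKL}.) There is a universal $K_P\ge1$ such that $\Var_\pi f\le K_P\|\Sigma_\pi\|_{\mathrm{op}}\,\E_\pi|\nabla f|^2$ for every log-concave $\pi$ and every locally Lipschitz $f\in L^2(\pi)$.
\item[(P4)] (Slicing theorem \cite{KL}.) There is a universal $K_S$ such that every log-concave density $f$ on $\R^j$ with covariance $\Sigma$ satisfies $\|f\|_\infty\le K_S^j(\det\Sigma)^{-1/2}$.
\item[(P5)] (Inverse log-Sobolev inequality \cite[Theorem 1]{AKSW}.) Let $Z$ have density proportional to $e^{-V}$ on $\R^m$, with $V$ smooth and convex, and let $h$ be its differential entropy. If $\log\det\nabla^2V(Z)$ is integrable, then $\E\log\det\nabla^2V(Z)\le m\log(2\pi e)-2h$.
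\end{enumerate}

\subsection{Convex Analysis and Matrix Inequalities}

\begin{enumerate}
\item[(P6)] Let $\nu$ be compactly supported and log-concave with mean $\bar y$, and work in its affine hull. The map $\theta\mapsto\bar y+\nabla\Lambda_\nu(\theta)$ gives the mean of the tilt proportional to $e^{\theta\cdot y}\nu$. It is a diffeomorphism onto the interior of the support. The relative entropy of the tilt with mean $q$ is the Legendre transform $H(q)=\Lambda_\nu^*(q-\bar y)$. It tends to infinity at the boundary, and its Hessian is the inverse covariance of that tilt.
\item[(P7)] Let $\psi\ge0$ be smooth and convex with $\psi(0)=0$. Its Moreau envelope
\[
\psi_t(x)=\min_z\Big\{\psi(z)+\frac{|x-z|^2}{2t}\Big\}
\]
is smooth and convex. It decreases in $t$, while $t\psi_t$ increases, and $0\le\psi_t(x)\le\min\{\psi(x),|x|^2/(2t)\}$. The minimizer satisfies $x=z+t\nabla\psi(z)$. Consequently,
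\begin{gather*}
\nabla\psi_t(x)=\nabla\psi(z),\qquad\partial_t\psi_t=-\tfrac12|\nabla\psi_t|^2,\qquad J_\psi(z)\le J_{\psi_t}(x),\\
\nabla^2\psi_t(x)=\nabla^2\psi(z)\big(I+t\nabla^2\psi(z)\big)^{-1}.
\end{gather*}
\item[(P8)] (H\"older's inequality for Schatten classes.) The singular values of a product $B_1\cdots B_j$ satisfy $\sum_is_i^{2/j}\le\prod_{t\le j}\|B_t\|_{\HS}^{2/j}$. In particular, $s_i\le i^{-j/2}\prod_{t\le j}\|B_t\|_{\HS}$.
\end{enumerate}

\end{document}
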